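# The cost of extreme quantile estimation with stochastic black box computer models: What adaptation and extrapolation can save

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many runs of a stochastic black box computer model are needed to estimate a quantile with exceedance probability $\alpha$. The user has a sampling density that may be off by a factor $\Lambda$ and may neglect conditional failure probabilities below $e^{-V}$. The output density at each input is known only to belong to a given translation-invariant class. For every such class and $\Lambda e^V\le1/\alpha$, we determine the minimax budget for locating the quantile on a finite grid to a fixed tolerance, up to logarithmic factors and a constant factor in the tolerance. With adaptation it is $\max_{K\le\Lambda}KN(K)$, where $N(K)$ is the number of replications that resolve one conditional probability within a factor $K$. Without adaptation it is $\Lambda$ times the cost of the finest resolution.

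We then treat Gumbel-type tails whose scale depends on variables hidden in the simulator, assuming polynomial mass near the largest scale and a second-order remainder bound. The finest resolution costs $\exp\{(c+o(1))\sqrt{V\log V}\}$ with an explicit $c$. If the model is also Lipschitz in a light-tailed input of fixed dimension, then $\exp\{(c+o(1))\sqrt{\log(1/\alpha)\log\log(1/\alpha)}\}$ runs are necessary and sufficient, with no metamodel. On that class, weighted empirical quantiles need order $1/\alpha$ runs in the worst case.

**KEYWORDS:** adaptive sampling, minimax lower bound, reliability, tail extrapolation

## 1 | INTRODUCTION

Wind turbine design requires the load that is exceeded with a very small probability. The load $Y$ comes from a simulator whose input $\mathbf X$, such as the mean wind speed, has a known density $p$. The user chooses the input of each run but cannot see or alter the simulator's internal randomness. With $s(\mathbf x;y)=\mathbb P(Y>y\mid\mathbf X=\mathbf x)$, the probability of exceedance (POE) and the target quantile are

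$$P(y)=\int s(\mathbf x;y)p(\mathbf x)\,d\mathbf x,\qquad y_\alpha=\inf\{y:P(y)\le\alpha\}.\tag{1}$$

Pan, Byon, Ko, and Lam (2020) estimate $y_\alpha$ by adaptive importance sampling (IS), guided by an extreme value metamodel for $s$. They show consistency and asymptotic variance reduction at fixed $\alpha$. They leave open the finite-time performance of such methods and the effect of metamodel error. Behind both questions is a more basic one: how many runs does the best possible method need?

There are two obstacles. First, the IS density may undersample the important inputs, say by a factor $\Lambda$. Second, failure may be rare even at those inputs, say of probability $e^{-V}$. A method that counts failures needs about $e^V$ runs, however well it adapts. To do better, it must extrapolate.

This study determines how the two obstacles combine. Theorem 1 applies to any translation-invariant class of output densities and assumes no regularity in the input. It reduces the minimax budget, with or without adaptation, to a testing problem at a single input. Adaptation is useful precisely when rough extrapolation is much cheaper than accurate extrapolation.

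Theorems 2 and 3 solve the problem for a class that arises when a Gumbel model is correct only conditionally on variables hidden in the simulator. The class has a parameter $\kappa$, which plays the role of the number of hidden variables, and a second-order parameter $\rho$. In the exponent of the budget, $V$ is replaced by

$$\Psi(V)=2\sqrt{\kappa\,\frac{\tan\omega}{\omega}\,V\log V},\qquad\omega=\frac{\pi}{4\rho+2}.\tag{2}$$

The constant cannot be improved by any sequential design or estimator. Table 1 collects the results.

**TABLE 1** Leading terms of the logarithm of the minimax budget as $V\to\infty$, for fixed tolerance, $\Lambda e^V\le1/\alpha$, and numerical precision of polynomially many bits in $V$

| Output distribution at each input | Nonadaptive | Adaptive |
|---|---|---|
| Arbitrary density | $\log\Lambda+V$ | $\log\Lambda+V$ |
| Gumbel-type with hidden scale (Section 5) | $\log\Lambda+\Psi(V)$ | $\max\{\log\Lambda,\Psi(V)\}$ |
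| Normal family, or Gumbel family | $\log\Lambda+O(\log V)$ | $\log\Lambda+O(\log V)$ |

Section 2 discusses earlier work and formulates the problem. Section 3 gives the general procedure and its optimality. Sections 4 and 5 evaluate the budget for specific classes, and Section 6 summarizes. The proofs are in the Appendix.

## 2 | BACKGROUND AND LITERATURE REVIEW

### 2.1 | Importance sampling and nested simulation

Choe, Byon, and Chen (2015) derive the variance-minimizing IS density for stochastic computer models. Chen and Choe (2019) attain the oracle variance in two stages, and Li, Ko, and Byon (2021) handle several environmental inputs. He, Jiang, Lam, and Fu (2021) analyze adaptive IS for quantiles within a parametric family of samplers. These studies keep the target probability fixed and evaluate weighted failure counts by their variance.

Variance need not determine the required sample size (Bai, Huang, Lam, & Zhao, 2021; Chatterjee & Diaconis, 2018), so we work with the probability of an accurate answer. Our procedure combines two established ideas. One is to spend replications only on inputs that remain in doubt (Broadie, Du, & Moallemi, 2011; Even-Dar, Mannor, & Mansour, 2006). The other is to estimate a sum by subsampling its level sets (Indyk & Woodruff, 2005).

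### 2.2 | Tail extrapolation

Graf, Dykes, Damiani, Jonkman, and Veers (2018) combine IS with extrapolation for turbine loads and evaluate the combination numerically. Classical extrapolation (Weissman, 1978) works well for a single exponential or Pareto tail, whose parameters can be estimated at polynomial rates under a second-order condition (Hall & Welsh, 1984). Mixing over a continuum of scales violates that condition, and standard estimators can perform poorly on mixtures (Haxholli & Lorenzi, 2023). For heterogeneous data, Einmahl and He (2023) study the tail of the average distribution. The approach of de Valk (2016) reaches probabilities that are powers of the sample size, with accuracy measured on a logarithmic scale. We require relative accuracy in the probability itself, at superpolynomially small probabilities.

The closest analytic result is by Brown and Grabovsky (2024). They find the exact exponent for extrapolating a completely monotone function to a fixed point as the noise vanishes. In our problem the point recedes, the error is relative, and the mixture representation is only approximate. Rebafka and Roueff (2015) estimate the mixing density of an exponential mixture.

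Square-root gains from Chebyshev approximation are familiar in numerical analysis (Kuczyński & Woźniakowski, 1992; Sachdeva & Vishnoi, 2014). Polyanskiy, Suresh, and Wu (2017) use complex analysis to obtain matching statistical bounds. Our constant comes from a weighted approximation problem, which we solve by superposing the window functions of Dolph (1946).

### 2.3 | Problem formulation

**Assumption 1** *For every $\mathbf x$, $s(\mathbf x;\cdot)$ belongs to a known nonempty class $\mathcal T$ of survival functions. The members of $\mathcal T$ have densities, and $\mathcal T$ is closed under translation.*

Only measurability is required in $\mathbf x$. The user supplies a density $q$ and numbers $\Lambda\ge2$ and $V\ge1$. They define the part of the POE that must be accounted for:

$$\underline P(y)=\int\min\{p(\mathbf x)s(\mathbf x;y),\ \Lambda\alpha q(\mathbf x)\}\,\mathbb I\{s(\mathbf x;y)\ge e^{-V}\}\,d\mathbf x\le P(y).\tag{3}$$

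The factor $\Lambda$ measures metamodel error. Suppose that $q\propto p\hat s$, where $\hat s$ is within a factor $H$ of $s(\cdot;y)$, and that $P(y)\le2\alpha$. Then the minimum in (3) removes nothing when $\Lambda=2H^2$. The indicator always removes at most $e^{-V}$.

The answer is reported on a grid $-\infty=y_0<y_1<\dots<y_{2^b}=+\infty$ with $b\ge1$, such as the $b$-bit machine numbers. For $0<\delta\le1/4$, we call $y_j$ *accurate* if

$$\underline P(y_j)<(1+\delta)\alpha\quad\text{and}\quad P(y_{j-1})>(1-\delta)\alpha.\tag{4}$$

Suppose that $P-\underline P\le\delta\alpha$ at some level where $P=(1+2\delta)\alpha$. By monotonicity, (4) then implies ordinary relative accuracy:

$$P(y_j)\le(1+2\delta)\alpha\quad\text{and}\quad P(y_{j-1})>(1-\delta)\alpha.\tag{5}$$

A procedure may randomize, choose each input using all earlier outputs, and use any estimator. Each run has independent internal noise. The procedure is *nonadaptive* if it chooses all inputs before seeing any output.

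Let $n_{A}$ be the smallest budget such that, for every $p$, $q$ and $b$-bit grid, some procedure is accurate with probability at least $3/4$ on all simulators satisfying Assumption 1. Define $n_{NA}$ in the same way for nonadaptive procedures. Only simulator runs are counted.

## 3 | METHODOLOGY

### 3.1 | Adaptive screening

Consider replications at one input with survival function $S\in\mathcal T$. For $0<s\le1$ and $K>1$, an *$(s,K)$-test* reports "high" if $S(0)\ge s$ and "low" if $S(0)\le s/K$, each with probability at least $3/4$. By translation it can be applied at any level $y$. Let $N(s,K)$ be the least number of replications for which such a test exists, and put

$$N_V(K)=\sup_{e^{-V}\le s\le1}N(s,K),\qquad M(\eta)=\sup_{1+\eta\le K\le\Lambda}K\,N_V(K).\tag{6}$$

The function $N_V$ is nonincreasing and at least one.

We locate the quantile by bisection on the grid. At each level $y$, Algorithm 1 estimates the mean under $q$ of the contribution

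$$a(\mathbf x)=\frac{p(\mathbf x)s(\mathbf x;y)}{\alpha q(\mathbf x)}$$

by measuring its level sets. Coarse tests are applied first, so few inputs reach the expensive fine tests.

**Algorithm 1. Screening at level $y$**

*Initialization:* Set $\eta=\delta/5$, $R=40/\eta$ and $a_j=\eta(1+\eta)^j$ for $j\ge-1$. Let $J$ be the first index with $a_J\ge\Lambda$. Let $\mathcal K$ be the list $2^{\lfloor\log_2\Lambda\rfloor},\dots,4,2,1+\eta$, and set $B=(J+1)|\mathcal K|$.

1. For $j=0,\dots,J$, draw a group of $m_j=\lceil Ra_j\rceil$ inputs from $q$. Let $s_j(\mathbf x)$ be the smallest number $e^{-V}(1+\eta)^i$, $i=0,1,\dots$, that is at least $a_j\alpha q(\mathbf x)/p(\mathbf x)$. Discard $\mathbf x$ if $p(\mathbf x)=0$ or $s_j(\mathbf x)>1$.
2. For each group $j$, go through $K\in\mathcal K$ in order. At each remaining input, take a majority vote of $O(\log(\Lambda/\delta))$ fresh $(s_j(\mathbf x),K)$-tests, and discard the input on "low." If more than $40BRK$ inputs of the group then remain, stop and report "high."
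3. Let $\hat\pi_j$ be the fraction of group $j$ that remains. Report "high" if $\hat a=\sum_{j=0}^J(a_j-a_{j-1})\hat\pi_j>1$, and "low" otherwise.

Each bisection step uses a majority vote of $O(\log(2b))$ calls and moves upward on "high." The nonadaptive version uses only $K=1+\eta$ and omits the stopping rule.

### 3.2 | Optimality properties

**Theorem 1** *Suppose that Assumption 1 holds, and let $\Gamma=b\log(2b)\,\delta^{-3}\log^5(\Lambda/\delta)$.*

*(a) For an absolute constant $C$,*

$$n_A\le C\,\Gamma\,M(\delta/5),\qquad n_{NA}\le C\,\Gamma\,\Lambda\,N_V(1+\delta/5).$$

*(b) If $\Lambda e^V\le1/\alpha$, then*

$$n_A\ge\frac{M(4\delta)}{1600},\qquad n_{NA}\ge\frac{\Lambda\,N_V(1+4\delta)}{1600}.$$

The bounds are nonasymptotic, and $\Gamma$ does not depend on $\alpha$, $V$, the input dimension or $\mathcal T$. The condition in (b) says that counting failures under $q$ costs no more than crude Monte Carlo.

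Without adaptation, the metamodel error $\Lambda$ multiplies the full cost of accurate extrapolation. With adaptation, it multiplies only the cost of extrapolating within a factor $\Lambda$. Since $M(\eta)\ge\max\{\Lambda,N_V(1+\eta)\}$, adaptation can at best take the square root of the budget, up to $\Gamma$ and the change in tolerance.

**Remark 1** A weighted empirical quantile, including that of Pan et al. (2020), is one of the observed outputs. After rounding up to the grid, it exceeds a grid point only if some output does. Under the condition in (b), such an estimator needs at least $\frac34e^V$ runs in the worst case, for every class and every design (Appendix A2).

## 4 | TWO EXAMPLES

First let $\mathcal T$ contain all distributions with densities. Counting exceedances gives $N_V(K)=O(e^V/\eta^2)$ for $K\ge1+\eta$. Conversely, take a distribution with no mass above zero and move mass $e^{-V}$ there. This changes the law of $n$ replications by at most $ne^{-V}$ in total variation, so $N_V(K)\ge e^V/2$ for every $K$. Both budgets are therefore $\Lambda e^V$, up to logarithmic factors at fixed $\delta$. With no information on the tail or on the dependence on the input, adaptation cannot repair a poor metamodel.

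Next let $\mathcal T$ be the normal family, or the Gumbel family, with unknown location and scale. It is enough to estimate both parameters to within order $\eta/V$ times the scale. Sample moments do so with $O(V^2/\eta^2)$ replications. Both budgets are now $\Lambda$ up to powers of $V$ and logarithmic factors, so adaptation again gains little.

A large gain requires a class between these two.

## 5 | GUMBEL-TYPE TAILS WITH A HIDDEN SCALE

### 5.1 | The tail class

Fix $A\ge2$ and $\kappa,\rho>0$.

**Assumption 2** *$\mathcal T$ is the class $\mathcal H(A,\kappa,\rho)$ of survival functions $S$ with densities for which there are $\mu\in\mathbb R$, $\sigma>0$ and a positive measure $\nu$ on $[0,\infty)$ satisfying*

$$\Big|S(\mu+\sigma w)-\int e^{-(1+t)w}\,\nu(dt)\Big|\le Ae^{-(1+\rho)w}\quad(w\ge0),\tag{7}$$

$$\nu([0,\infty))\le A,\qquad\nu([0,t])\ge t^\kappa/A\quad(0<t\le1).\tag{8}$$

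The location $\mu$, the scale $\sigma$ and the measure $\nu$ are unknown and may differ arbitrarily between inputs. Condition (8) says that scales near the largest one are not exponentially rare.

For example, suppose that the simulator draws a hidden environment $Z\in[0,1]^\kappa$ with density bounded below. Given $Z$, let the load be Gumbel with location $\mu_Z$ and scale $\sigma_Z$. Assume that $\sigma_z$ is positive and Lipschitz and that $\mu_z$ is bounded. Put $\mu=\sup\mu_z$ and $\sigma=\max\sigma_z$. Let $\nu$ be the law of $\sigma/\sigma_Z-1$, weighted by $e^{-(\mu-\mu_Z)/\sigma_Z}$.

The inequality $|1-e^{-v}-v|\le v^2/2$ for $v\ge0$ gives (7) with $\rho=1$. A ball of radius proportional to $t$ around a maximizer of $\sigma_z$ gives (8) for some $A$. The corresponding Fréchet and Pareto mixtures are covered after taking logarithms.

### 5.2 | Asymptotic properties

A sample of size $n$ determines $\sqrt S$ uniformly to about $n^{-1/2}$. Lemma 1 shows how far into the tail this information reaches, and Lemma 2 shows that it reaches no further.

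**Lemma 1** *Fix $0<\beta<1$ and let $V$ be sufficiently large. Suppose that $S,\tilde S\in\mathcal H(A,\kappa,\rho)$ satisfy*

$$\sup_y\Big|\sqrt{S(y)}-\sqrt{\tilde S(y)}\Big|\le\varepsilon:=e^{-(1+\beta)\Psi(V)/2}.$$

*(a) $|S-\tilde S|\le\beta\max\{S,\tilde S\}$ wherever $\max\{S,\tilde S\}\ge e^{-V}$.*

*(b) For $U\ge V$, $|\log S-\log\tilde S|\le C(U/V)\log U$ wherever $\max\{S,\tilde S\}\ge e^{-U}$. Here $C$ depends only on $A,\kappa,\rho,\beta$.*

**Lemma 2** *Fix $0<\beta<1/3$ and put $\ell=(1-\beta)\kappa\log W$. As $W\to\infty$, there are $S_0,S_1\in\mathcal H(A,\kappa,\rho)$, with densities $f_0,f_1$, such that*

$$S_0(W)=o(e^{-W-\ell}),\qquad S_1(W)\sim e^{-W-\ell},\qquad\int\frac{(f_1-f_0)^2}{f_0}\le e^{-(1-3\beta)\Psi(W)}.$$

These lemmas determine the cost at a single input.

**Theorem 2** *Suppose that Assumption 2 holds. For every fixed $K>1$, as $V\to\infty$,*

$$\log N(e^{-V},K)\sim\log N_V(K)\sim\Psi(V).$$

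*Moreover, $\log N_V\big(\exp(V^{1/3})\big)=O\big(V^{3/8}\sqrt{\log V}\big)=o(\Psi(V))$.*

The exponent is the same for 1% accuracy as for accuracy within a factor of 100. Much rougher extrapolation is far cheaper, and Algorithm 1 exploits this.

**Theorem 3** *Suppose that Assumptions 1 and 2 hold and $\delta$ is fixed. Let $V\to\infty$ with $\Lambda\ge2$, $\Lambda e^V\le1/\alpha$ and $\log b=o(\Psi(V))$. Then*

$$\log n_{NA}\sim\log\Lambda+\Psi(V),\qquad\log n_A\sim\max\{\log\Lambda,\Psi(V)\}.$$

When $\log\Lambda\sim\Psi(V)$, adaptation achieves the full square-root saving that Theorem 1 permits.

Under mild regularity in the input, no metamodel is needed and the truncation in (3) disappears from the guarantee.

**Corollary 1** *Fix $\delta$, $H>0$, and a density $p$ on $\mathbb R^d$ with $\int e^{\|\mathbf x\|^c}p(\mathbf x)\,d\mathbf x<\infty$ for some $c>0$. Consider all simulators that satisfy Assumptions 1 and 2 and for which $\mathbf x\mapsto\log\{1-\log s(\mathbf x;y)\}$ is $H$-Lipschitz for every $y$. Let $\alpha\to0$, with $b$ at most polynomial in $\log(1/\alpha)$. The smallest budget that achieves (5) with probability at least $3/4$ on this class is*

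$$\exp\Big\{(2+o(1))\sqrt{\kappa\,\frac{\tan\omega}{\omega}\,\log\frac1\alpha\,\log\log\frac1\alpha}\Big\}.\tag{9}$$

*Every weighted empirical quantile needs at least $3/(8\alpha)$ runs on this class.*

Equivalently, $n$ runs reach exceedance probabilities with

$$\log\frac1\alpha\sim\frac{\omega\cot\omega}{8\kappa}\,\frac{(\log n)^2}{\log\log n}.$$

## 6 | SUMMARY

For any translation-invariant class of output densities, we expressed the minimax cost of extreme quantile estimation through the cost of testing at one input. The formula shows how metamodel error enters the budget and how much of that cost adaptation removes. For Gumbel-type tails with a hidden scale, we obtained the exact exponent of the budget, which is subpolynomial in $1/\alpha$ under the conditions of Corollary 1.

The results of Section 5 are asymptotic, and we make no claim about their size at a particular design probability. They require known constants $A,\kappa,\rho$ and do not cover normal or bounded tails with hidden parameters, although Theorem 1 applies to such classes. The test behind Theorem 2 solves a feasibility problem whose numerical implementation we have not studied.

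## REFERENCES

Bai, Y., Huang, Z., Lam, H., & Zhao, D. (2021). Over-conservativeness of variance-based efficiency criteria and probabilistic efficiency in rare-event simulation. arXiv:2110.12573.

Boas, R. P. (1954). *Entire functions*. New York: Academic Press.

Broadie, M., Du, Y., & Moallemi, C. C. (2011). Efficient risk estimation via nested sequential simulation. *Management Science*, *57*, 1172–1194.

Brown, H. J., & Grabovsky, Y. (2024). On feasibility of extrapolation of completely monotone functions. arXiv:2401.15178.

Chatterjee, S., & Diaconis, P. (2018). The sample size required in importance sampling. *The Annals of Applied Probability*, *28*, 1099–1135.

Chen, Y.-C., & Choe, Y. (2019). Importance sampling and its optimality for stochastic simulation models. *Electronic Journal of Statistics*, *13*, 3386–3423.

Choe, Y., Byon, E., & Chen, N. (2015). Importance sampling for reliability evaluation with stochastic simulation models. *Technometrics*, *57*, 351–361.

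de Valk, C. (2016). Approximation of high quantiles from intermediate quantiles. *Extremes*, *19*, 661–686.

Dolph, C. L. (1946). A current distribution for broadside arrays which optimizes the relationship between beam width and side-lobe level. *Proceedings of the IRE*, *34*, 335–348.

Einmahl, J. H. J., & He, Y. (2023). Extreme value inference for heterogeneous power law data. *The Annals of Statistics*, *51*, 1331–1356.

Even-Dar, E., Mannor, S., & Mansour, Y. (2006). Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *Journal of Machine Learning Research*, *7*, 1079–1105.

Graf, P., Dykes, K., Damiani, R., Jonkman, J., & Veers, P. (2018). Adaptive stratified importance sampling: Hybridization of extrapolation and importance sampling Monte Carlo methods for estimation of wind turbine extreme loads. *Wind Energy Science*, *3*, 475–487.

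Hall, P., & Welsh, A. H. (1984). Best attainable rates of convergence for estimates of parameters of regular variation. *The Annals of Statistics*, *12*, 1079–1084.

Haxholli, E., & Lorenzi, M. (2023). On tail decay rate estimation of loss function distributions. arXiv:2306.02807.

He, S., Jiang, G., Lam, H., & Fu, M. C. (2021). Adaptive importance sampling for efficient stochastic root finding and quantile estimation. arXiv:2102.10631.

Indyk, P., & Woodruff, D. (2005). Optimal approximations of the frequency moments of data streams. In *Proceedings of the 37th ACM Symposium on Theory of Computing* (pp. 202–208).

Kraft, C. (1955). Some conditions for consistency and uniform consistency of statistical procedures. *University of California Publications in Statistics*, *2*, 125–142.

Kuczyński, J., & Woźniakowski, H. (1992). Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start. *SIAM Journal on Matrix Analysis and Applications*, *13*, 1094–1122.

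Li, S., Ko, Y. M., & Byon, E. (2021). Nonparametric importance sampling for wind turbine reliability analysis with stochastic computer models. *The Annals of Applied Statistics*, *15*, 1850–1871.

Pan, Q., Byon, E., Ko, Y. M., & Lam, H. (2020). Adaptive importance sampling for extreme quantile estimation with stochastic black box computer models. *Naval Research Logistics*. DOI: 10.1002/nav.21938.

Polyanskiy, Y., Suresh, A. T., & Wu, Y. (2017). Sample complexity of population recovery. In *Proceedings of the 30th Conference on Learning Theory*.

Rebafka, T., & Roueff, F. (2015). Nonparametric estimation of the mixing density using polynomials. arXiv:1002.4516.

Sachdeva, S., & Vishnoi, N. K. (2014). Faster algorithms via approximation theory. *Foundations and Trends in Theoretical Computer Science*, *9*, 125–210.

Weissman, I. (1978). Estimation of parameters and large quantiles based on the $k$ largest observations. *Journal of the American Statistical Association*, *73*, 812–815.

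## APPENDIX: PROOFS AND DERIVATIONS

### A1 | Proof of Theorem 1(a)

We show that, with probability at least $17/20$, Algorithm 1 reports "high" if $\underline P(y)\ge(1+\delta)\alpha$ and "low" if $P(y)\le(1-\delta)\alpha$.

**(1) Cost.** Since $Ra_j\ge1$, we have $m_j\le2Ra_j\le4R\Lambda$. Consecutive members of $\mathcal K$ differ by a factor of at most two. Hence at most $80BRK$ inputs of a group are tested with parameter $K$.

There are at most $80B^2R\Lambda$ votes, and $B=O(\delta^{-1}\log^2(\Lambda/\delta))$. With $O(\log(\Lambda/\delta))$ repetitions per vote, the probability that any vote contradicts a true hypothesis is at most $1/20$. One call therefore uses

$$O\big(B^2R\log(\Lambda/\delta)\,M(\eta)\big)=O\big(\delta^{-3}\log^5(\Lambda/\delta)\,M(\eta)\big)$$

runs.

**(2) Survivors.** Suppose that no vote errs. An input of group $j$ with $a(\mathbf x)\le a_j/K$ has $s(\mathbf x;y)\le s_j(\mathbf x)/K$, so it does not survive step $K$. An input with $a(\mathbf x)\ge a_{j+1}$ and $s(\mathbf x;y)\ge e^{-V}$ has $s(\mathbf x;y)\ge s_j(\mathbf x)$, so it survives every step.

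If the algorithm does not stop early, it follows that $\hat a_-\le\hat a\le\hat a_+$. Here $\hat a_-$ and $\hat a_+$ replace $\hat\pi_j$ by the fractions of group $j$ in $\{a\ge a_{j+1},\ s\ge e^{-V}\}$ and $\{a>a_{j-1}\}$, respectively. Summing the telescoping series gives

$$\mathbb E\hat a_+\le(1+\eta)\frac{P(y)}\alpha,\qquad\mathbb E\hat a_-\ge\frac{\underline P(y)}{\alpha(1+\eta)^2}-\eta.$$

Because $(a_j-a_{j-1})/m_j\le\eta/R$, we also have $\operatorname{Var}\hat a_\pm\le(\eta/R)\,\mathbb E\hat a_\pm$.

**(3) Error probability.** In the high case, $\mathbb E\hat a_-\ge(1+5\eta)(1-2\eta)-\eta\ge1+\eta$. Chebyshev's inequality gives $\mathbb P(\hat a_-\le1)\le(1+\eta)/(R\eta)\le1/20$. Stopping early gives the correct report in this case.

In the low case, $\mathbb E\hat a_+\le1-\eta$, so $\mathbb P(\hat a_+>1)\le1/40$. The expected number of inputs of group $j$ with $a>a_j/K$ is at most $m_jK/a_j\le2RK$. By Markov's inequality, the probability that any of these $B$ counts exceeds its cap is at most $1/20$. This proves the claim.

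**(4) Bisection.** Majority voting reduces the error of each of the $b$ steps to $1/(4b)$. If no step errs, the lower endpoint always has $P>(1-\delta)\alpha$ and the upper endpoint always has $\underline P<(1+\delta)\alpha$. The final upper endpoint satisfies (4).

In the nonadaptive version, each of the $\sum_jm_j=O(\Lambda/\delta^2)$ inputs of a call receives the same number $O(N_V(1+\eta)\log(\Lambda/\delta))$ of runs. This design does not depend on $y$, so all calls can be simulated in advance. The same error analysis applies. ∎

### A2 | Proof of Theorem 1(b) and Remark 1

We use the following theorem of Le Cam (Kraft, 1955). Suppose that two families of distributions are dominated by a $\sigma$-finite measure and that their convex hulls are more than $\epsilon$ apart in total variation. Then some $[0,1]$-valued statistic has expectations on the two families that are uniformly separated by more than $\epsilon$.

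**(1) Construction.** By translation, let zero be a grid point. Fix $e^{-V}\le s\le1$ and $1+4\delta\le K\le\Lambda$. Write

$$\mathcal T_1=\{S\in\mathcal T:S(0)\ge s\},\qquad\mathcal T_0=\{S\in\mathcal T:S(0)\le s/K\}.$$

We may assume that both are nonempty, since otherwise $N(s,K)=0$.

Let $k=\lfloor K/(1+4\delta)\rfloor\ge K/4$, and let $p$ be uniform on $[0,1]$. Choose $k$ disjoint cells of length $(1+\delta)\alpha/s$. They fit because $\Lambda\alpha e^V\le1$. Let $q$ be uniform on their union.

The output law is constant on each cell. Outside the cells, use $S_{out}\in\mathcal T$, translated so that

$$S_{out}(0)\le\alpha\Big\{1-\delta-\frac{1+\delta}{1+4\delta}\Big\}.$$

The right side is positive.

If all cells have laws in $\mathcal T_0$, then $P(0)\le(1-\delta)\alpha$, and an accurate answer is at most zero. If some cell has a law in $\mathcal T_1$, then $\underline P(0)\ge\min\{(1+\delta)\alpha,\Lambda\alpha/k\}=(1+\delta)\alpha$, and an accurate answer is positive.

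**(2) Adaptive procedures.** Suppose that a procedure succeeds with budget $n$, and put $n'=\lfloor4n/k\rfloor$. Let $\Pi_0,\Pi_1$ be finitely supported priors on $\mathcal T_0,\mathcal T_1$. When the cell laws are drawn independently from $\Pi_0$, some cell $i$ receives at most $n/k$ runs in expectation.

Given $n'$ observations from an unknown $S$, run the procedure with these observations as the outputs of cell $i$. Simulate the other cells with laws drawn from $\Pi_0$. Report "high" if the procedure requests more than $n'$ runs in cell $i$ or returns a positive answer.

If $S\sim\Pi_0$, Markov's inequality bounds the probability of "high" by $1/4+1/4$. If $S\sim\Pi_1$, that probability is at least $3/4$. The priors were arbitrary, so the convex hulls of the two families of $n'$-fold product laws are at least $1/4$ apart.

The cited theorem gives a statistic with separation more than $1/5$. By Chebyshev's inequality, averaging 100 independent copies gives an $(s,K)$-test. Hence

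$$N(s,K)\le100n'\le1600\,n/K.$$

Taking suprema over $s$ and $K$ proves the first bound.

**(3) Nonadaptive procedures.** Take $K=1+4\delta$, but use $k=\lfloor\Lambda/(1+4\delta)\rfloor\ge\Lambda/4$ cells. Some cell receives at most $n/k$ runs in expectation, whatever the simulator. Give all other cells the law $S_{out}$. The same argument yields $N(s,1+4\delta)\le1600\,n/\Lambda$.

For Remark 1, take one cell with $S(0)=s=e^{-V}$. An accurate answer must be positive, but each run is positive with probability at most $e^{-V}$. ∎

### A3 | A change of variable and an approximation lemma

From here on, $c$ and $C$ denote positive constants that depend only on $A,\kappa,\rho,\beta$. Put $\tau=4\omega\cot\omega$, so that $\Psi(V)=4\sqrt{\kappa V\log V/\tau}$. Relate complex variables $t$ and $u$ by

$$\cosh u=\frac{\cos\{2\omega(t-\rho)\}}{\sin\omega}.\tag{A1}$$

Note that $2\omega(\rho+1/2)=\pi/2$. We need three properties.

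**(P1)** *On the strip $|\operatorname{Re}t-\rho|\le\rho+1/2$, the principal value of $u^2$ is analytic, and $|\operatorname{Im}u|\le2\omega|\operatorname{Re}t-\rho|$.*

The right side of (A1) has nonnegative real part on this strip, and $(\operatorname{arccosh}\zeta)^2$ is analytic off $(-\infty,-1]$. For $0\le\xi\le\pi/2$, the image of $\{|\operatorname{Im}u|\le\xi\}$ under $\cosh$ is the closed region to the right of a possibly degenerate hyperbola branch. Multiplication by $1/\sin\omega\ge1$ maps this region into itself. This gives the inequality.

**(P2)** *On $[0,\rho]$, $u$ increases from $0$ to $u_0=\operatorname{arccosh}(1/\sin\omega)$, and $u^2=\tau t+O(t^2)$.*

This follows from (A1) and its expansion at $t=0$.

**(P3)** *The inverse $t(u)=\rho-\arccos(\sin\omega\cosh u)/(2\omega)$ is analytic on $0<\operatorname{Im}u<\pi/2$ and continuous on the closure. There $|t(u)|\le C(1+|u|)$ and $\operatorname{Re}t\ge-1/2$, with $\operatorname{Re}t=-1/2$ on $\operatorname{Im}u=\pi/2$. For real $u$, we have $t(-u)=\overline{t(u)}$, with $t(u)\in[0,\rho]$ if $|u|\le u_0$ and $\operatorname{Re}t(u)=\rho$ otherwise.*

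These are properties of the principal arccosine, because $\sin\omega\cosh u$ lies in the right half-plane and avoids $[1,\infty)$ on the open strip.

Next let $\lambda(dr)=(4/\pi)\,r(1-r^2)^{-1/2}dr$ on $(0,1)$. Substituting $r^2$ as the variable gives beta integrals:

$$\lambda((0,1))=\frac4\pi,\qquad\int\sqrt{(r^2-x^2)_+}\,\lambda(dr)=(1-x^2)_+.\tag{A2}$$

For complex $z$ and real $r$,

$$\big|\operatorname{Im}\sqrt{z^2-r^2}\big|\ge\max\Big\{|\operatorname{Im}z|,\ \sqrt{(r^2-(\operatorname{Re}z)^2)_+}\Big\}.\tag{A3}$$

To see this, put $\zeta=z^2-r^2$ in $2(\operatorname{Im}\sqrt\zeta)^2=|\zeta|-\operatorname{Re}\zeta$, and use $|\zeta|\ge|z|^2-r^2$ and $|\zeta|\ge-\operatorname{Re}\zeta$.

**Lemma 3** *Fix $0<\beta<1$. For all large $\ell$, there is an even entire function $f$ with $|f(z)|\le2e^{(4/\pi+\beta)\ell|\operatorname{Im}z|}$ and*

$$|f(x)-e^{-\ell x^2}|\le Ce^{-\beta^2\ell/8}\max\{e^{-\ell x^2},e^{-\ell}\}\qquad(x\in\mathbb R).$$

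*Proof.* By (A2) and uniform continuity, there are finitely many $r_i\in(0,1)$ and $\lambda_i>0$, with $\sum\lambda_i=4/\pi$, such that

$$\psi(x)=\sum_i\lambda_i\sqrt{(r_i^2-x^2)_+}$$

is within $\beta^2/16$ of $(1-x^2)_+$ on $\mathbb R$. Define

$$\Phi(z)=\cos(\beta\ell z)\prod_i\cos\Big(\ell\lambda_i\sqrt{z^2-r_i^2}\Big).$$

This function is even, entire, bounded on horizontal strips, and of exponential type at most $(4/\pi+\beta)\ell$.

Put $h=\beta/2$. Using (A3) and $|\cos\zeta|\ge\sinh|\operatorname{Im}\zeta|$, we obtain for real $x$ and large $\ell$

$$|\Phi(x)|\le e^{\ell\psi(x)},\qquad|\Phi(x\pm ih)|\ge c\,e^{\ell\{\psi(x)+\beta h\}}.$$

Following Hermite's interpolation formula, set

$$f(v)=\frac1{2\pi i}\oint e^{-\ell z^2}\,\frac{\Phi(z)-\Phi(v)}{\Phi(z)(z-v)}\,dz,$$

where the contour is the positively oriented boundary of $\{|\operatorname{Im}z|<h\}$. Then $f$ is even and entire, and its type is at most that of $\Phi$. For real $v$, Cauchy's formula gives

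$$\begin{aligned}|e^{-\ell v^2}-f(v)|&=\Big|\frac{\Phi(v)}{2\pi}\oint\frac{e^{-\ell z^2}\,dz}{\Phi(z)(z-v)}\Big|\\&\le Ce^{\ell\{\psi(v)+h^2-\beta h\}}\int e^{-\ell\{x^2+\psi(x)\}}dx\\&\le Ce^{-\beta^2\ell/8}\,e^{\ell(1-v^2)_+}\int e^{-\ell\max\{1,x^2\}}dx.\end{aligned}$$

The last integral is at most $3e^{-\ell}$, which proves the error bound.

In particular, $|f|\le2$ on $\mathbb R$ for large $\ell$. An entire function of type at most $\theta$ that is bounded by 2 on $\mathbb R$ is bounded by $2e^{\theta|\operatorname{Im}z|}$ everywhere (Boas, 1954, Theorem 6.2.4). ∎

### A4 | Proof of Lemma 1

**(1) Normalization.** Every member of the class satisfies

$$c(1+w)^{-\kappa}e^{-w}\le S(\mu+\sigma w)\le2Ae^{-w}\qquad(w\ge0).\tag{A4}$$

The lower bound follows for large $w$ by restricting the integral in (7) to $t\le1/w$. It follows for the remaining $w$ by monotonicity.

Let $\tilde\mu,\tilde\sigma$ be the parameters of $\tilde S$. By symmetry, assume $r=\sigma/\tilde\sigma\ge1$. At $\mu_*=\max\{\mu,\tilde\mu\}$, one of the two functions is at least $c$. Their closeness makes both at least $c/4$ there. The upper bound in (A4) then shows that $(\mu_*-\mu)/\sigma$ and $(\mu_*-\tilde\mu)/\tilde\sigma$ are at most $C$.

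Change units so that $\mu_*=0$ and $\sigma=1$. For $w\ge0$,

$$c(1+w)^{-\kappa}e^{-w}\le S(w)\le2Ae^{-w},\qquad c(1+rw)^{-\kappa}e^{-rw}\le\tilde S(w)\le2Ae^{-rw}.\tag{A5}$$

Absorb the shifts and $r$ into the mixing measures, and move all decay rates above $1+\rho$ into the remainders. We obtain positive measures $\nu,\tilde\nu$ on $[0,\rho]$, each of mass at most $A$, with

$$S(w)=\int e^{-(1+t)w}\nu(dt)+O(e^{-(1+\rho)w})\qquad(w\ge0),\tag{A6}$$

and likewise for $\tilde S$. The difference $D(w)=\int e^{-(1+t)w}(\nu-\tilde\nu)(dt)$ therefore satisfies

$$|D(w)|\le\begin{cases}Ce^{-(1+\rho)w},&w\le0,\\ C\min\{\varepsilon e^{-w/2}+e^{-(1+\rho)w},\ e^{-w}\},&w\ge0.\end{cases}\tag{A7}$$

Let $W$ be a level with $\max\{S(W),\tilde S(W)\}\ge e^{-V}$, so that $W\le V+\log(2A)$. If $W\le\log(1/\varepsilon)$, then (A5) and monotonicity give $\varepsilon^2=o(S(W))$, and (a) follows directly. Assume from now on that $W>\log(1/\varepsilon)$. All $o(1)$ terms below are uniform in $W,S,\tilde S$ as $V\to\infty$.

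**(2) A substitute for $e^{-Wt}$.** Put

$$\ell=\kappa\log W,\qquad\gamma=\sqrt{W/(\tau\ell)},\qquad g=(\log W)^2,\qquad\theta=(4/\pi+\beta/2)\ell\gamma.$$

Since $\ell\gamma=\Psi(W)/4$, we have $\pi\theta\le(1+\beta/2)\Psi(W)$. Also $\Psi(W)\le(1+o(1))\Psi(V)$. Hence, for large $V$,

$$\varepsilon e^{\pi\theta/2}\le e^{-\beta\Psi(W)/8}.\tag{A8}$$

Take $f$ from Lemma 3 with $\beta/2$ in place of $\beta$, and define

$$F(t)=f(\gamma u(t))\,e^{-gt+t^2}.$$

For $0\le t\le g/W$, (P2) gives $\ell\gamma^2u^2=Wt+o(1)$, and $gt-t^2=o(1)$. For $g/W\le t\le\rho$, both $e^{-Wt}$ and $e^{-\ell\gamma^2u^2}$ are at most $2e^{-g}=o(W^{-\kappa})$, and $e^{-gt+t^2}\le1$. Lemma 3 thus yields

$$|F(t)-e^{-Wt}|\le o(1)\,(e^{-Wt}+W^{-\kappa})\qquad(0\le t\le\rho).\tag{A9}$$

**(3) The substitute is determined by the data.** Because $f$ is even, (P1) shows that $F$ is analytic on the strip, where

$$|F(t)|\le C\exp\{2\omega\theta|\operatorname{Re}t-\rho|-g\operatorname{Re}t-(\operatorname{Im}t)^2\}.$$

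By Cauchy's theorem,

$$\varphi(w)=\frac1{2\pi i}\int_{\operatorname{Re}t=x}F(t)e^{(1+t)w}\,dt$$

does not depend on $x\in[-1/2,2\rho+1/2]$. The choices $x=-1/2$, $x=\rho$ and $x=\rho+1/\theta$ give

$$|\varphi(w)|\le C\min\big\{e^{(\pi\theta+g+w)/2},\ e^{-g\rho+(1+\rho)w},\ e^{-g\rho+(1+\rho+1/\theta)w}\big\}.\tag{A10}$$

Fourier inversion gives $F(t)=\int_{\mathbb R}\varphi(w)e^{-(1+t)w}dw$ for $t\in[0,\rho]$. By (A10), Fubini's theorem applies, so $\int F\,d(\nu-\tilde\nu)=\int\varphi D$. Split the last integral at $0$ and $W$. Then (A7) and (A10) give

$$\Big|\int F\,d(\nu-\tilde\nu)\Big|\le C\Big\{\theta e^{-g\rho}+We^{-g\rho}+W\varepsilon e^{(\pi\theta+g)/2}+e^{(\pi\theta+g-W)/2}\Big\}.$$

The right side is $o(W^{-\kappa})$, by (A8), $g=(\log W)^2$ and $\theta=o(W)$. Combining this with (A6), (A9) and the positivity of $\nu,\tilde\nu$, we get

$$|S(W)-\tilde S(W)|\le o(1)\{S(W)+\tilde S(W)+W^{-\kappa}e^{-W}\}.$$

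By (A5), $W^{-\kappa}e^{-W}\le CS(W)$. This proves (a).

**(4) Rough extrapolation.** Apply (a) at $w=V/2$, where $S(w)\ge e^{-V}$. It gives $\tilde S(w)\ge(1-\beta)S(w)$, so (A5) implies $r-1\le C(\log V)/V$.

If $\max\{S(w),\tilde S(w)\}\ge e^{-U}$, then $w\le U+\log(2A)$. For $w\ge0$, (A5) gives

$$|\log S(w)-\log\tilde S(w)|\le(r-1)w+C\log U\le C(U/V)\log U.$$

For $w<0$, both functions lie in $[c,1]$. This proves (b). ∎

### A5 | Proof of Lemma 2

**(1) A perturbation that is hard to detect.** Put $\gamma=\sqrt{W/(\tau\ell)}$, so that $\ell\gamma=\sqrt{1-\beta}\,\Psi(W)/4$. On the closed upper half-plane, define

$$G(z)=\exp\Big\{i\ell\int\sqrt{z^2-r^2}\,\lambda(dr)\Big\},$$

using the continuous branch with nonnegative imaginary part. Then $G$ is analytic in the interior. By (A2) and (A3), for real $x$,

$$|G(z)|\le e^{-(4/\pi)\ell\operatorname{Im}z},\qquad|G(x)|=e^{-\ell(1-x^2)_+},\qquad G(-x)=\overline{G(x)}.$$

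For $|x|\le1/2$, we also have $|\arg G(x)|\le\ell|x|\,\lambda((0,|x|))\le C\ell|x|^3$.

Let $\Theta_1(z)$ be the Jackson kernel proportional to $\{\sin(z/4)/z\}^4$, with unit integral on $\mathbb R$. It satisfies $|\Theta_1(z)|\le Ce^{|\operatorname{Im}z|}(1+|z|)^{-4}$. Put $\Theta(z)=\beta\ell\,\Theta_1(\beta\ell z)$ and

$$D(w)=\int_{\mathbb R}e^{-\{1+t(x/\gamma)\}w}\,G(x)\Theta(x)\,dx\qquad(w\ge0).$$

This function is real by symmetry. By (P3) and the decay of $\Theta$, we may differentiate under the integral and move the contour to $\operatorname{Im}z=\pi\gamma/2$, where $\operatorname{Re}t=-1/2$. Hence

$$|D(w)|+|D'(w)|\le C\varepsilon e^{-w/2},\qquad\varepsilon=e^{-(2-\pi\beta/2)\ell\gamma}.\tag{A11}$$

Note that $\varepsilon^2\le e^{-(1-2\beta)\Psi(W)}$.

Let $\Delta_+$ and $\Delta_-$ be the images under $x\mapsto t(x/\gamma)$ of the positive and negative parts of $\operatorname{Re}G(x)\,\Theta(x)\,dx$ on $|x|\le\gamma u_0$. They are measures on $[0,\rho]$. Their total mass is at most $e^{-3\ell/4}+\int_{|x|>1/2}\Theta=o(1)$. Since $\operatorname{Re}t=\rho$ for $|x|>\gamma u_0$,

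$$D(w)=\int e^{-(1+t)w}(\Delta_+-\Delta_-)(dt)+Q(w),\qquad|Q(w)|+|Q'(w)|\le o(1)\,e^{-(1+\rho)w}.\tag{A12}$$

**(2) Its effect at level $W$.** For $|x|\le2$, (P2) gives $Wt(x/\gamma)=\ell x^2+O(\ell^2/W)$. Therefore

$$e^{-Wt(x/\gamma)}|G(x)|=(1+o(1))\,e^{-\ell\max\{1,x^2\}}.$$

For $2\le|x|\le\gamma u_0$, the left side is at most $e^{-3\ell}$ by monotonicity. The kernel $\Theta$ puts mass $1-o(1)$ on $|x|\le\ell^{-1/2}$, where $\arg G=o(1)$. It follows that

$$\int e^{-Wt}\Delta_+(dt)\sim e^{-\ell},\qquad\int e^{-Wt}\Delta_-(dt)=o(e^{-\ell}).\tag{A13}$$

**(3) The two distributions.** Let $\nu_*(dt)=(\kappa/2)t^{\kappa-1}dt$ on $[0,1]$. Set $S_0=S_1=1$ on $w<0$. For $w\ge0$, set

$$\begin{aligned}S_0(w)&=\int e^{-(1+t)w}(\nu_*+\Delta_-)(dt)+c_0e^{-(1+\rho)w},\\S_1(w)&=\int e^{-(1+t)w}(\nu_*+\Delta_+)(dt)+Q(w)+c_1e^{-(1+\rho)w},\end{aligned}$$

with $c_0,c_1$ chosen so that $S_0(0)=S_1(0)=1$. Both constants are $1/2+o(1)$.

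By (A12), the derivative of the last term of $S_1$ dominates $Q'$. Thus $f_i=-S_i'\ge c(1+w)^{-\kappa}e^{-w}$ for $i=0,1$ and $w>0$. Both functions are survival functions satisfying (7) and (8), with $\mu=0$, $\sigma=1$ and any $A\ge2$.

Since $\int e^{-Wt}\nu_*(dt)=O(W^{-\kappa})=o(e^{-\ell})$, (A13) gives the stated values at $W$.

Finally, $S_1-S_0=D(w)-D(0)e^{-(1+\rho)w}$. Equations (A11) and (A12) give $|f_1-f_0|\le C\min\{\varepsilon e^{-w/2},e^{-w}\}$. For large $W$,

$$\int\frac{(f_1-f_0)^2}{f_0}\le C\int_0^\infty(1+w)^\kappa\min\{\varepsilon^2,e^{-w}\}\,dw\le C\varepsilon^2\log^{\kappa+1}\frac1\varepsilon\le e^{-(1-3\beta)\Psi(W)}.\qquad∎$$

### A6 | Proof of Theorem 2

**(1) Upper bounds.** Let $\hat S$ be the empirical survival function of $n$ replications from $S$. The Kullback–Leibler divergence between Bernoulli laws with means $v,v'$ is at least $(\sqrt v-\sqrt{v'})^2$. Chernoff's bound therefore gives, at each $y$,

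$$\mathbb P\Big(\big|\hat S(y)^{1/2}-S(y)^{1/2}\big|>\varepsilon/4\Big)\le2e^{-n\varepsilon^2/16}.$$

Apply this at one point for each multiple of $\varepsilon/4$ that $\sqrt S$ takes in $(0,1)$, and use monotonicity between these points. With $n=\lceil16\varepsilon^{-2}\log(32/\varepsilon)\rceil$, we obtain $\sup|\hat S^{1/2}-S^{1/2}|\le\varepsilon/2$ with probability at least $3/4$.

For $s\ge e^{-V}$, report "high" if some $\tilde S\in\mathcal H(A,\kappa,\rho)$ satisfies $\tilde S(0)\ge s$ and $\sup|\hat S^{1/2}-\tilde S^{1/2}|\le\varepsilon/2$. On the event above, $S(0)\ge s$ produces "high."

Take $\varepsilon$ from Lemma 1, with $\beta$ so small that $1-\beta>1/K$. On the same event, Lemma 1(a) shows that "high" implies $S(0)\ge(1-\beta)s>s/K$. This is an $(s,K)$-test. Hence $\log N_V(K)\le(1+\beta+o(1))\Psi(V)$, and we let $\beta\downarrow0$.

For the last assertion of the theorem, apply Lemma 1(b) with $\beta=1/2$, with $V^{3/4}$ in place of $V$, and with $U=V$. The resulting bound $CV^{1/4}\log V$ is less than $V^{1/3}$ for large $V$. The same rule is then an $(s,\exp(V^{1/3}))$-test, with $\log n=O(\Psi(V^{3/4}))$.

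**(2) Lower bound.** In Lemma 2, choose $W$ so that $e^{-W-\ell}=2e^{-V}$. Then $W\sim V$. For large $V$, we have $S_1(W)\ge e^{-V}$ and $S_0(W)\le e^{-V}/K$.

After translation by $W$, an $(e^{-V},K)$-test with $n$ replications forces the two product laws to be at least $1/2$ apart in total variation. By Pinsker's inequality, this requires $n\int(f_1-f_0)^2/f_0\ge1/2$. Thus

$$\log N_V(K)\ge\log N(e^{-V},K)\ge(1-3\beta-o(1))\Psi(V).$$

Letting $\beta\downarrow0$ completes the proof. ∎

### A7 | Proof of Theorem 3

Fix $0<\eta\le1$. Split the supremum in (6) at $K=\exp(V^{1/3})$ and use the monotonicity of $N_V$. This gives

$$\max\{\Lambda,N_V(2)\}\le M(\eta)\le\max\Big\{e^{V^{1/3}}N_V(1+\eta),\ \Lambda\,N_V\big(e^{V^{1/3}}\big)\Big\}.$$

By Theorem 2, $\log M(\eta)\sim\max\{\log\Lambda,\Psi(V)\}$ and $\log\{\Lambda N_V(1+\eta)\}\sim\log\Lambda+\Psi(V)$. Since $\log\Gamma=o(\log\Lambda+\Psi(V))$, Theorem 1 gives both statements. ∎

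### A8 | Proof of Corollary 1

**(1) Upper bound.** Put $V=\log\{2/(\delta\alpha)\}$. By Markov's inequality, some cube with side polynomial in $V$ has $p$-mass at least $1-\delta\alpha/2$. Divide it into cells of diameter at most $1/\{2H(1+V)\}$. Let $C_1,\dots,C_k$ be the cells of positive mass, so that $k$ is at most polynomial in $V$. Take

$$q=\frac1k\sum_{i=1}^kp(\cdot\mid C_i),\qquad\Lambda=5k.$$

The function $P$ is continuous, so some level $y$ has $P(y)=(1+2\delta)\alpha$. Suppose that $\mathbf x\in C_i$ and $s(\mathbf x;y)\ge e^{-V}$. The Lipschitz condition gives $s(\mathbf x';y)\ge s(\mathbf x;y)/e$ for all $\mathbf x'\in C_i$. Therefore

$$p(\mathbf x)s(\mathbf x;y)=k\,p(C_i)\,s(\mathbf x;y)\,q(\mathbf x)\le ekP(y)\,q(\mathbf x)\le\Lambda\alpha q(\mathbf x).$$

It follows that $P(y)-\underline P(y)\le\delta\alpha/2+e^{-V}=\delta\alpha$, so (4) implies (5). Theorem 1(a) does not require $\Lambda e^V\le1/\alpha$. Together with Theorem 2, it gives the budget (9).

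**(2) Lower bounds.** Simulators that ignore their input satisfy the Lipschitz condition. For these, $P=S$. By translation, let zero be a grid point.

An answer satisfying (5) is positive if $S(0)\ge2\alpha$, and is at most zero if $S(0)\le\alpha/2$. The budget is therefore at least $N(2\alpha,4)$, which matches (9) by Theorem 2.

When $S(0)=2\alpha$, a weighted empirical quantile is positive only if some output is positive. That event has probability at most $2\alpha n$, so $n\ge3/(8\alpha)$. ∎
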